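# The two types of criticality rarely coexist in Dale networks with independent synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random neuronal network can approach instability through its population mode or through the bulk of its eigenvalues. It has been proposed that both can happen in the same local network. Here we show that Dale's law makes this improbable when synapses are drawn independently with a fixed probability. We take the network size to infinity and then let the bulk radius $\lambda$ tend to one. At any fixed net feedback up to the critical value, the probability of linear stability is $\exp[-(\pi^2/24+o(1))/\sqrt{1-\lambda^2}]$, whatever the connection probability. For independently assigned cell types we obtain the crossover to the inhibition-dominated regime in closed form, together with a sharp threshold for the inhibition that restores stability.

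---

Neuronal networks have more than one route to a critical point. If excitatory and inhibitory feedback nearly cancel, the population activity can become marginally stable, as in models of avalanches [1]. If connections are sufficiently heterogeneous, the bulk of the eigenvalues reaches the critical line, as at the onset of chaos [2].

Dahmen, Grün, Diesmann and Helias [3] separated these two types by their covariances and assigned motor cortex to the second. They closed by suggesting that the two can coexist in one local network, because the mean of the connections controls one type and the variance controls the other. We ask whether they can.

Each type is illustrated in [3] by a population of a single sign. Coexistence needs both signs: a critical bulk requires weights of order $N^{-1/2}$, and these must cancel to leave a feedback of order one. We therefore consider the effective connectivity

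$$W_{ij}=\xi_{ij}\,w_j/\sqrt N ,$$

where the $\xi_{ij}$ are independent Bernoulli variables with fixed mean $p\in(0,1)$. The weights $w_j$ are uniformly bounded, and their signs give the cell types. We treat two ways of choosing them.

- *Random types.* The $w_j$ are i.i.d. and independent of $\xi$, with $p\sqrt N\,\mathbb Ew\to m$ and $p(1-p)\,\mathbb Ew^2\to\lambda^2$.
- *Prescribed types.* The $w_j$ are deterministic, and the same limits hold for their empirical averages.

Thus $m$ is the net feedback and $\lambda$ the bulk radius. The network is stable if all eigenvalues of $W$ have real part below one. The two types of criticality correspond to $m\approx1$ and $\lambda\approx1$.

Rajan and Abbott [4] noticed that cancelling excitation and inhibition produce eigenvalues outside the bulk. Such outliers also appear in recent simulations [5]. Tao [6] identified them, for an i.i.d. random part, with the zeros of a Gaussian power series. Stability is then the absence of zeros from a disc. Peres and Virág [7] computed that probability for a centered series with complex coefficients, and [8] gives bounds for other coefficient variances. The network leads instead to a real series with a deterministic part anchored on the boundary of the disc. We know of no earlier rate for this problem.

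Write

$$\delta=1-\lambda^2,\qquad \theta=\lambda\sqrt{\frac p{1-p}},\qquad \gamma=-\frac{m\sqrt\delta}{\theta},\qquad I(\gamma)=\frac14\sum_{k\ge1}\frac{\operatorname{erfc}(\gamma\sqrt k)}{k^2}.$$

**Theorem.** *For $0<\lambda<1$, the probability of stability converges as $N\to\infty$. Call the limit $S$ for random types and $S^\circ$ for prescribed types. Now let $\lambda\to1$ with $p$ fixed and $m=m(\lambda)\le1$.*

*(a) If $m$ stays bounded, then*

$$\lim\sqrt\delta\,\log S=\lim\sqrt\delta\,\log S^\circ=-\pi^2/24. \tag{1}$$

*(b) If $\gamma\to\gamma_0\in[0,\infty)$, then*

$$\lim\sqrt\delta\,\log S=-I(\gamma_0). \tag{2}$$

*(c) Uniformly in $m\le1$,*

$$S-\exp\Big(-\frac{\operatorname{erfc}\gamma}{4\sqrt\delta}\Big)\to0. \tag{3}$$

Equation (1) answers the question. A network tuned toward both critical points is almost always unstable, even if its cell numbers are prescribed and its feedback is set exactly. The rate does not depend on $p$, on $m$, or on the proportion of excitatory neurons.

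Equation (3) shows how much inhibition is needed. For random types, put

$$m_c=-\sqrt{\frac{p}{1-p}\,\frac{\log(1/\delta)}{2\delta}} .$$

Then $S\to1$ if $\liminf m/m_c>1$, and $S\to0$ if $\limsup m/m_c<1$. In this model, the inhibition-dominated feedback that accompanies the second type of criticality in [3] is a condition for reaching it. The required inhibition diverges at the critical point.

Independence of the synapses matters. If all neurons receive exactly the same summed weight, the uniform pattern is an eigenvector, and the random series that drives the instability vanishes [4,6]. Fixed in-degrees, used in Fig. 3 of [3], impose such a constraint and so escape the theorem.

The result is asymptotic and concerns linear stability. The values $N=10^4$ and $\Delta=0.15$ for the size and covariance width in [3] give $\delta\approx0.07$. There the leading exponent is only about $1.6$, which suggests a mild exclusion. Statements (b) and (c) are proved for random types only.

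The proof rests on an exact representation: the non-real zeros of a real Gaussian series with shifted constant term form a Poisson mixture of Pfaffian processes.

# Supplementary Materials

Throughout, $L=\delta^{-1/2}$, and $f(\zeta)=\sum_{k\ge0}g_k\zeta^k$ has independent real standard Gaussian coefficients. We write $h_0,h_1$ for the first two Taylor coefficients of a function $h$. Let $B$ be the open disc with diameter $(0,\lambda)$, $B^+$ its upper half, and $\mathcal H$ the set of functions without zeros in $B$. Set

$$a=\sqrt{(1-p)/p},\qquad \alpha=-m/\theta=\gamma L .$$

Constants $C$ do not depend on $L$.

## I. From the connectivity to a Gaussian series

We show that the limits exist and equal

$$S=\mathbb P\big(a+\zeta(\alpha+f)\in\mathcal H\big),\qquad S^\circ=\mathbb P\big(a+\alpha\zeta+\zeta^2f\in\mathcal H\big). \tag{S1}$$

This adapts [6], using the characteristic polynomial method of [9].

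Condition on $w$ and write $W=X+\mathbf 1\mu^{\mathrm T}$, with $\mu_j=pw_j/\sqrt N$. The entries of $X$ are independent and centered. Put $Y_k=\mu^{\mathrm T}X^k\mathbf 1$. As power series,

$$\det(1-uW)=\det(1-uX)\Big(1-\sum_{k\ge0}Y_ku^{k+1}\Big).$$

Here $Y_0\to m$ for prescribed types, and $Y_0$ is asymptotically $\mathcal N(m,\theta^2)$ for random types.

**Coefficients.** Expand a mixed moment of the $Y_k$, $k\ge1$, over directed walks. Every edge must be used at least twice. A connected component formed by $s$ walks of total length $\ell$, with $v$ vertices, contributes $O(N^{v-(\ell+s)/2})$.

If $s=1$, the component contains a cycle, so $v\le\ell/2$ and it is negligible. If $s\ge2$, then $v\le\ell/2+1$, and only two identical simple paths survive. Such a pair of length $k$ contributes $\theta^2\lambda^{2k}+o(1)$. Hence the $Y_k/(\theta\lambda^k)$ converge to independent standard Gaussians, independent of $Y_0$.

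For closed walks, the surviving terms are two identical cycles, or cycles traversed twice. This gives $\limsup\mathbb E(\operatorname{tr}X^k)^2\le(k+1)\lambda^{2k}$.

**Tightness.** Both determinants are sums of orthogonal multilinear monomials in $X$. A monomial of degree $k$ is either a union of disjoint cycles, with coefficient $O(|u|^k(1+|Y_0|+k))$, or such a union with one open path starting at some $i$, with coefficient $\pm u^{k+1}\mu_i$. On bounded sets of $u$, the second moments are therefore at most

$$C\sum_k(1+Y_0^2+k^2)(|u|\lambda_N)^{2k},$$

where $\lambda_N^2=p(1-p)N^{-1}\sum_jw_j^2\to\lambda^2$. So both determinants are tight as holomorphic functions on $|u|<1/\lambda$.

By the trace bound and Fatou's lemma, every subsequential limit of $\det(1-uX)$ is the exponential of a convergent series, and has no zeros. With $\zeta=\lambda u$, the remaining factor is a multiple of the series in (S1). An eigenvalue $z$ has $\operatorname{Re}z>1$ exactly when $\lambda/z\in B$. The series almost surely has no zero on $\partial B$, because its values at non-real points have locally bounded planar densities and its values at $0$ and $\lambda$ are nonzero. Hurwitz's theorem gives (S1).

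## II. Zeros of the shifted series

Let $U(\alpha)=\mathbb P(\alpha+f\in\mathcal H)$. This section proves

$$L^{-1}\log U(\alpha)\to-I(\gamma_0)\qquad\text{when }\alpha/L\to\gamma_0\in[0,\infty). \tag{S2}$$

### A. Dividing out zeros

Let $\mathbf w$ consist of $r$ real points and $c$ conjugate pairs in the punctured unit disc. Define

$$b_{\mathbf w}(\zeta)=\prod_{w\in\mathbf w}\frac{\zeta-w}{1-w\zeta},\qquad 
\kappa(\mathbf w)=\frac{1}{(2\pi)^{r/2}\pi^{c}}\prod_{w}|1-w^2|^{-1/2}\prod_{\{w,w'\}}\Big|\frac{w-w'}{1-ww'}\Big| .$$

Let $d\mathbf w$ be Lebesgue measure in the real points and the upper members of the pairs, divided by $r!\,c!$. Let $\mathbb E_{\mathbf a}$ fix the first $d\in\{0,1,2\}$ coefficients of $f$ at $\mathbf a$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. For $\Psi\ge0$,

$$\varphi(\mathbf a)\,\mathbb E_{\mathbf a}\sum_{\mathbf w}\Psi(\mathbf w,f/b_{\mathbf w})
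=\int\kappa(\mathbf w)\frac{\varphi(\mathbf a')}{|b_{\mathbf w}(0)|^d}\,
\mathbb E_{\mathbf a'}\Big[\Psi(\mathbf w,f)\prod_{w\in\mathbf w}|f(w)|\Big]d\mathbf w. \tag{S3}$$

The sum runs over sets of zeros of type $(r,c)$. The vector $\mathbf a'$ lists the first $d$ coefficients of $h/b_{\mathbf w}$ when those of $h$ are $\mathbf a$.

This is the Kac–Rice formula, evaluated as in [7,10]. Multiplication by $b_{\mathbf w}$ maps the real Hardy space isometrically onto the functions vanishing on $\mathbf w$. So $f$, conditioned to vanish there, has the law of $b_{\mathbf w}f$. Put $V=\prod_{\{w,w'\}}|w-w'|$ and $\Pi=\prod_{w,w'}|1-ww'|$. By Cauchy's determinant, the values of $f$ on $\mathbf w$ have density $(2\pi)^{-r/2}\pi^{-c}\Pi^{1/2}/V$ at zero. The Jacobian is $V^2\Pi^{-1}\prod|f(w)|$. Finally, the first $d$ coefficients of $b_{\mathbf w}f$ have density $\varphi(\mathbf a')|b_{\mathbf w}(0)|^{-d}$ at $\mathbf a$. Multiplying these factors gives (S3).

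The factors of $\kappa$ that link different real points or pairs combine into pseudohyperbolic distances, which are at most one. Since $2|\operatorname{Im}w|\le|1-w^2|$,

$$\kappa\le\prod_{x\text{ real}}\frac1{\sqrt{2\pi(1-x^2)}}\ \prod_{\text{pairs}}\frac1{\pi(1-|w|^2)} . \tag{S4}$$

### B. A Poisson mixture of Pfaffian processes

For even $n$, let $\mathbb P^{(n)}$ be the law of $f$ weighted by $g_0^n/\mathbb Eg_0^n$. Under it, $g_0^2$ is $\chi^2_{n+1}$ and the other coefficients are unchanged. Zeros are invariant under $f\mapsto-f$, so the shift by $\alpha$ acts on them through the weight $e^{-\alpha^2/2}\cosh(\alpha g_0)$. Expand the cosh, as for the noncentral $\chi^2$ law. The zeros of $\alpha+f$ then have the law of the zeros under

$$\mathbb P^{(2J)},\qquad J\sim\text{Poisson}(\alpha^2/2). \tag{S5}$$

We use the identity of Ishikawa, Kawamuko and Okada [11], in the form employed in [10]. For an even number of points,

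$$\prod_{i<j}\frac{z_i-z_j}{1-z_iz_j}\ \mathbb E\prod_if(z_i)=\operatorname{Pf}\big[\mathcal K_0(z_i,z_j)\big],$$

where

$$\mathcal K_n(z,w)=(z-w)\sum_{k\ge n}(k+1)(zw)^k .$$

Apply it to $n$ auxiliary points together with $w_1,\bar w_1,\dots,w_c,\bar w_c$. Divide by the identity for the auxiliary points alone, and send these points to zero.

The right side becomes the Pfaffian of a Schur complement. This complement is taken in the coefficient matrix of $\mathcal K_0$, with respect to its invertible leading $n\times n$ block. That matrix is tridiagonal and antisymmetric, and the inverse of the block has zero diagonal. The complement is therefore just the lower block, which represents $\mathcal K_n$.

Comparison with (S3) for $d=0$ gives the correlation functions of the zeros in the upper half disc under $\mathbb P^{(n)}$:

$$\prod_{j=1}^c\frac1{\pi i|1-w_j^2|}\ \operatorname{Pf}\big[\mathcal K_n\big]_{w_1,\bar w_1,\dots,w_c,\bar w_c}. \tag{S6}$$

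The case $n=0$ is due to Forrester [12] and to Matsumoto and Shirai [10]. In particular, the intensity is at most $1/(\pi(1-|w|^2)^2)$ for every $n$.

Let $Z$ count the zeros in $B^+$, and put $G_n(t)=\mathbb E^{(n)}t^Z$. Define

$$e_k(z)=\sqrt{(k+1)/\pi}\,z^k,\qquad \sigma(z)=\frac{\operatorname{sgn}\operatorname{Im}z}{i|1-z^2|},$$

and two operators on $L^2(B)$ by their kernels,

$$T_n(z,w)=\sum_{k\ge n}e_k(z)\overline{e_k(w)},\qquad \mathcal L_n(z,w)=\sigma(z)(z-\bar w)\,T_n(z,w).$$

The square of a Fredholm Pfaffian is the corresponding Fredholm determinant [13]. Identifying the second component with the lower half of $B$, we obtain

$$G_n(t)^2=\det\big(1-(1-t)\mathcal L_n\big). \tag{S7}$$

### C. Traces

The operator $T_n$ has the same nonzero spectrum as the matrix with entries

$$t_{ij}=\int_Be_{i-1}\overline{e_{j-1}}=\frac{\sqrt{ij}}{i+j}\binom{i+j}{i}\Big(\frac\lambda2\Big)^{i+j},\qquad i,j>n .$$

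To compute the integral, substitute $z=\lambda(1+u)/2$ and use Vandermonde's convolution.

Mapping $B$ to a centered disc by a Möbius transformation shows that $T_0$ has eigenvalues $q,q^2,\dots$, where $q=(L-1)/(L+1)$. Hence

$$0\le T_n\le1,\qquad \operatorname{tr}T_n^k\le\frac{q^k}{1-q^k}\le\frac L{2k}.$$

In particular, $B$ has area at most $L/2$ in the invariant measure $d^2z/(\pi(1-|z|^2)^2)$. Comparison with the disc $|z|<\lambda$ gives $\|T_n\|\le\lambda^{2n}$.

Suppose $n\delta\to\gamma_0^2$. For $i\sim xL^2$ and $j=i+y\sqrt i$, Stirling's formula gives

$$t_{ij}\sim e^{-x}e^{-y^2/4}/\sqrt{4\pi i}.$$

It also gives $t_{ij}\le C(i+j)^{-1/2}\exp[-(i-j)^2/(C(i+j))]$. By dominated convergence, the $i$th diagonal entry of the $k$th power is asymptotic to $e^{-kx}/\sqrt{4\pi ki}$ when $x>\gamma_0^2$. That entry is always at most $t_{ii}\le C\lambda^{2i}i^{-1/2}$. Therefore

$$\frac{\operatorname{tr}T_n^k}{L}\to\int_{\gamma_0^2}^\infty\frac{e^{-kx}\,dx}{\sqrt{4\pi kx}}=\frac{\operatorname{erfc}(\gamma_0\sqrt k)}{2k}.$$

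The bound $L/(2k)$ allows summation of the logarithmic series. With $D_n(t)=\det(1-(1-t)T_n)$,

$$L^{-1}\log D_n(t)\to-2I(\gamma_0)\qquad\text{whenever }0\le t=t(L)\to0. \tag{S8}$$

### D. Comparison of the two operators

With $\epsilon_n=(1+n\delta)\lambda^{2n}\le1$, we claim the trace norm bound

$$\|\mathcal L_n-T_n\|_1\le C\epsilon_n\sqrt L\,\log L. \tag{S9}$$

Put $x=|z|^2\le\lambda^2$ and $\tau=(z-\bar z)\sigma$. The identity $|1-z^2|^2=(1-x)^2+4(\operatorname{Im}z)^2$ gives $0\le1-\tau\le(1-x)|\sigma|$. The kernel of the difference is

$$\sum_{k\ge n}\big[(\tau-1)e_k+\sigma v_k\big](z)\,\overline{e_k(w)},$$

where $v_n=\bar ze_n$ and $v_k=\bar ze_k-\sqrt{k/(k+1)}\,e_{k-1}$ for $k>n$. Direct summation yields

$$\sum_{k\ge n}|e_k|^2=\frac{x^n(1+n(1-x))}{\pi(1-x)^2}\le\frac{\epsilon_n}{\pi(1-x)^2},$$

$$\sum_{k>n}|v_k|^2=\sum_{k>n}\frac{x^{k-1}(1-(k+1)(1-x))^2}{\pi(k+1)}\le C\epsilon_n\log L .$$

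Moreover, $\int_{|z|<\lambda}|\sigma|^2\le C\log L$ and $\operatorname{tr}T_n\le\epsilon_nL$. Sum the norms of the rank-one terms and apply Cauchy–Schwarz. This bounds everything except the term $\sigma v_n$ by the right side of (S9).

That last term has trace norm

$$\|\sigma v_n\|_{L^2(B)}\,t_{n+1,n+1}^{1/2}\le C(n+1)^{1/4}\lambda^{2n}\sqrt{\log L},$$

which obeys the same bound.

### E. From penalized to forbidden zeros

Keep $n\delta\to\gamma_0^2$ and set $t_0=L^{-1/5}$. On the disc $|t-1|\le1-t_0$, the inverse of $1-(1-t)T_n$ has norm at most $1/t_0$. By (S7) and (S9), the subharmonic function $\log|G_n^2/D_n|$ is at most $CL^{0.7}\log L$ on this disc. Hence

$$\mathbb P^{(n)}(\mathcal H)\le G_n(t_0)\le e^{-LI(\gamma_0)+o(L)} .$$

The subharmonic function vanishes at the center $t=1$. The boundary arc on which $|t|\le2t_0$ has length of order $t_0$. By the sub-mean inequality, the function is at least $-CL^{0.9}\log L$ somewhere on that arc. At such a point, $|G_n(t)|\le G_n(2t_0)$ and $|D_n(t)|\ge D_n(0)$. Thus

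$$G_n(2t_0)\ge e^{-LI(\gamma_0)+o(L)}. \tag{S10}$$

We now divide out all zeros in $B$. Summing (S3) over $(r,c)$ and using (S4) gives

$$G_n(t)\le\mathbb E^{(n)}\big[e^{A_1+tA_2};\,\mathcal H\big],$$

where

$$A_1=\int_0^\lambda\frac{x^n|f(x)|\,dx}{\sqrt{2\pi(1-x^2)}},\qquad A_2=\int_{B^+}\frac{|w|^{2n}|f(w)|^2\,d^2w}{\pi(1-|w|^2)} .$$

Represent $|g_0|$ as the norm of $n+1$ standard Gaussians. Use $|f|\le|g_0|+|f-g_0|$ and $(n+1)|w|^{2n}\le(1-|w|^2)^{-1}$. Then $A_1$ is bounded by a function of independent standard Gaussians with mean and Lipschitz constant $O(\log L)$. Likewise, $A_2$ is bounded by a quadratic form with trace $O(L)$ and norm $O(\log L)$.

For each fixed $\nu>1$ it follows that $\mathbb E^{(n)}e^{\nu(A_1+2t_0A_2)}=e^{o(L)}$. Hölder's inequality gives

$$G_n(2t_0)\le e^{o(L)}\,\mathbb P^{(n)}(\mathcal H)^{1-1/\nu}.$$

Combine this with (S10) and let $\nu\to\infty$. We obtain $L^{-1}\log\mathbb P^{(n)}(\mathcal H)\to-I(\gamma_0)$.

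In (S5), a deviation $|2J-\alpha^2|>\varepsilon L^2$ has probability $e^{-\Omega(L^2)}$ for each $\varepsilon>0$. This proves (S2).

## III. Stability of the network

It remains to account for the fixed coefficients in (S1). Write $\|h\|_*=\sup_{|\zeta|\le1/2}|h|$. Choose $R=K\sqrt L$, with $K$ so large that $\mathbb P(\|f\|_*>R)\le Ce^{-L}$. Such probabilities are negligible, because $I\le I(0)=\pi^2/24<1$.

### A. Removing a stable outlier

Let $F=a+\zeta(\alpha+f)$. Its law has density $e^{\alpha F_1-\alpha^2/2}$ relative to the series with constant term fixed at $a$. Apply (S3) with $d=1$ to one negative zero $x$, and change variables to $h_0=-a/x$. Since $(b_xh)_1=h_0+(ah_1-a^2)/h_0$, we get

$$\mathbb E\sum_{x<0,\ F(x)=0}\Psi(F/b_x)=\mathbb E\big[\varrho(h)\Psi(h);\,h_0>a\big],\qquad h=\alpha+f, \tag{S11}$$

where

$$\varrho(h)=\frac{e^{a^2/2}\,|h(x)|}{h_0\sqrt{1-x^2}}\exp\Big(\frac{\alpha}{h_0}(ah_1-a^2)\Big),\qquad x=-\frac a{h_0}.$$

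Since $x\notin B$, we have $F\in\mathcal H$ exactly when $F/b_x\in\mathcal H$.

### B. Upper bounds

**Prescribed types.** Let $F=a+\alpha\zeta+\zeta^2f$. The following estimates are uniform in $|\alpha|\le L^{0.3}$.

Put $\rho^2=1-L^{-10}$. We first show that $F$ has at least two zeros in $|\zeta|<\rho$, up to negligible probability. If $\|f\|_*\le R$, every zero has modulus at least $1/(CR)$. With at most one zero, Jensen's formula then bounds the mean $\mathcal M$ of $\log|F|$ on $|\zeta|=\rho$ by $\log L$.

Take $M=\lceil L^2\rceil$ points $\zeta_j=\rho e^{i(\phi+\pi j/M)}$, where $0\le j<M$ and $0<\phi<\pi/M$. The variables $\operatorname{Re}F(\zeta_j)$ have variances at least $L^{10}/3$ and mutual covariances $O(M)$. Their covariance matrix therefore dominates $L^{10}/4$ times the identity. Splitting off this independent part gives

$$\mathbb E\prod_j|F(\zeta_j)|^{-1/2}\le(CL^{-5/2})^M .$$

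By conjugation symmetry and convexity in the average over $\phi$, the same bound holds for $\mathbb Ee^{-M\mathcal M/2}$. Hence $\mathbb P(\mathcal M\le\log L)\le(CL^{-2})^M$.

We may thus divide out two real zeros or one conjugate pair, using (S3) with $d=2$. Write their monic polynomial as $\zeta^2+s\zeta+v$. Then

$$b(0)=v,\qquad b'(0)=s(1-v),\qquad \kappa\,d\mathbf w\le CL^{20}\,ds\,dv .$$

The map $(s,v)\mapsto\mathbf a'$ is injective, with Jacobian $a^2(1-v)/v^4$. Consequently

$$S^\circ\le\frac{CL^{30}}{\varphi(a,\alpha)}\,\mathbb E\Big[\sup_{|\zeta|\le\rho}|f|^2;\,\mathcal H\Big]+Ce^{-L}.$$

Each moment of the supremum is polynomial in $L$. Hölder's inequality and (S2) give

$$S^\circ\le e^{-LI(0)+o(L)}. \tag{S12}$$

**Random types.** Let $F=a+\zeta(\alpha+f)$ with $\gamma\to\gamma_0$. The event $|F_1|\le L^{0.3}$ is covered by (S12), since $I(0)\ge I(\gamma_0)$.

Otherwise, on $\|f\|_*\le R$, the intermediate value theorem gives a real zero $x\sim-a/F_1$. If $F_1<0$, this zero lies in $B$. If $F_1>0$, then

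$$h=F/b_x=(1-x\zeta)\,\frac{F(\zeta)-F(x)}{\zeta-x}$$

satisfies $h_0\sim F_1$, $|h_1|\le CR$, $|h(x)|\le2h_0$ and $|\alpha|/h_0\le CL^{0.2}$. So $\varrho(h)\le e^{CL^{0.7}}$. By (S11), this event contributes at most $e^{o(L)}U(\alpha)$. The upper bound in (2) follows from (S2).

### C. Lower bounds

Fix $0<\eta<1$ and put $\beta=\max(\alpha,4\eta\sqrt L)$. Define

$$\mathcal G=\{h\in\mathcal H:\ h_0\ge\beta/4,\ \|h-\beta\|_*\le R\}.$$

The law of $\beta+f$ has density $e^{\beta h_0-\beta^2/2}$ relative to that of $f$. The part of $U(\beta)$ with $|h_0|<\beta/4$ is thus at most $e^{-\beta^2/4}U(0)$, which is $o(U(\beta))$ by (S2). Positive $h_0$ carry at least half of the rest. Hence $\mathbb P(\beta+f\in\mathcal G)\ge U(\beta)/5$ for large $L$.

If $\beta\ne\alpha$, changing the shift from $\beta$ to $\alpha$, or to $0$, costs at most a factor $e^{C\eta L}$ on $\mathcal G$. Here we use that $\alpha$ is bounded below. Therefore

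$$\mathbb P(\alpha+f\in\mathcal G)\ge e^{-L(I(\gamma_0)+C\eta)+o(L)}. \tag{S13}$$

By Schwarz's lemma, every $h\in\mathcal G$ satisfies $|h|\ge h_0/2$ on the disc $\mathcal D=\{|\zeta|\le\eta/(8K)\}$.

**Random types.** On $\mathcal G$ we have $\varrho\ge e^{-CR}$. Also, $x$ is the only zero of $b_xh$ in $\mathcal D$, so the sum in (S11) with $\Psi=\mathbf 1_{\mathcal G}$ has at most one term. Thus $S\ge e^{-CR}\,\mathbb P(\alpha+f\in\mathcal G)$. Letting $\eta\to0$ proves (b), and with it (a) for $S$.

**Prescribed types.** Let $\alpha$ be bounded. In this paragraph constants may depend on $\eta$. On $\mathcal G$ we have $h_0\asymp\sqrt L$, and $h_1/h_0$ is bounded.

We insert $c$ conjugate pairs, described by $v_i=|w_i|^2$ and $\chi_i=2(1-v_i)\operatorname{Re}w_i^{-1}$. The product $b_{\mathbf w}h$ begins with $a+\alpha\zeta$ exactly when

$$\prod_iv_i=a/h_0,\qquad \sum_i\chi_i=h_1/h_0-\alpha/a .$$

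For $i<c$, let $\chi_i\in[\frac12,1]$ and $v_i\in4^{-i}L^{-1/(4c)}[1,2]$. Solve for the last pair. For a sufficiently large fixed $c$, the value $\chi_c$ is negative and bounded, and $v_c\asymp L^{-1/4-1/(4c)}$.

All inserted zeros then lie in $\mathcal D\setminus B$. They are non-real, and their mutual distances are at least $L^{-C}$. They are the only zeros of $b_{\mathbf w}h$ in $\mathcal D$, so no function is counted twice.

Apply (S3) with $d=2$, and change variables from the last pair to $(h_0,h_1)$. The factor $\kappa$, the values $|h(w_i)|$, the Jacobian factors and the remaining integration volume are all at least $L^{-C}$. Hence $S^\circ\ge L^{-C}\,\mathbb P(f\in\mathcal G)$. Use (S13) with shift $0$ and let $\eta\to0$. Together with (S12), this proves (a).

### D. The threshold

It suffices to prove (c) along sequences. If $\gamma$ stays bounded, both terms in (3) vanish, by (b). So let $\gamma\to\infty$ and put $\Lambda=L\operatorname{erfc}(\gamma)/4$.

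We first treat $\alpha+f$. Integrating $\mathbb E|f'(x)|\le C(1-x^2)^{-3/2}$ gives

$$\mathbb E\sup_{-1/2\le x\le\lambda}|f(x)|\le CL=o(\alpha).$$

So this interval contains no zero with probability tending to one.

If $\gamma\ge\log L$, then (S5) and $\mathbb E^{(n)}Z\le\epsilon_nL$ give $U(\alpha)\to1$, while $\Lambda\to0$. Otherwise $n=2J$ satisfies $n\delta=\gamma^2+o(1)$ in probability. Summing the $t_{ii}$ and using (S9), we find

$$\operatorname{tr}T_n\sim2\Lambda,\qquad\|T_n\|\to0,\qquad\|\mathcal L_n-T_n\|_1=o(\Lambda).$$

Thus $D_n(0)=e^{-(2+o(1))\Lambda}$. The inequality $|\det(1+A)-1|\le e^{\|A\|_1}-1$ and (S7) now yield $U(\alpha)-e^{-\Lambda}\to0$, whether $\Lambda$ is bounded or diverges.

Finally we show that $S-U(\alpha)\to0$. Restrict (S11) to $\|f\|_*\le\sqrt\alpha$. There $x$ is the only zero of $b_xh$ in $|\zeta|\le1/2$, so the restricted density $\varrho$ has integral at most one. It converges almost surely to the probability density $e^{ag_1-a^2/2}$. By Scheffé's lemma,

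$$S=\mathbb P(\alpha+a\zeta+f\in\mathcal H)+o(1).$$

Let $y=a/\alpha$ and $\psi(\zeta)=(\zeta-y)/(1-y\zeta)$. The coefficient sequences of $\alpha+a\zeta$ and $\alpha\sqrt{\psi'}$ differ by $O(1/\alpha)$ in $\ell^2$. Exchanging these means changes the Gaussian law by $o(1)$ in total variation. Moreover, $\sqrt{\psi'}\,(f\circ\psi)$ has the law of $f$.

Up to $o(1)$, therefore, $S$ is the probability that $\alpha+f$ has no zero in $\psi(B)$. This disc is a hyperbolic translate of $B$ by a distance $O(y)$. The symmetric difference of the two discs has invariant area $O(yL)=O(1/\gamma)$. By the intensity bound after (S6), it contains no non-real zero with probability tending to one. Real zeros were excluded above. This proves (c). ∎
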